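# Dimension-Free Approximation of Maximin $\Phi_p$-Efficient Designs for Binary Generalized Linear Models with a Dose Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximin designs protect an experiment against uncertainty in the link and coefficients of a generalized linear model. With many coefficients they are usually computed from a finite sample of models, which gives no guarantee for the other models. We treat the undiscretized problem for binary responses with arbitrary basis functions and one additive dose variable. The dose range must cover all plausible effective doses, and the dose slope must be known up to a fixed ratio.

For $0\le p<2$ and coefficients in an ellipsoid or box, one heteroscedastic linear design problem determines the maximin $\Phi_p$-efficiency up to a factor independent of the dimension and of the amount of uncertainty. A design within this factor has heavy-tailed doses, does not depend on the link, and is computable in polynomial time. The factor is at most 5.3 for estimating effective doses with the logistic link, an ellipsoid and $p\le1$. For D-optimality, the characterization extends to every compact convex coefficient set. In contrast, for general candidate pools of size $N$ without a dose variable, approximating the maximin design for one coefficient within $N^{1-\epsilon}$ is NP-hard.

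## 1. Introduction

The information that an experiment provides about a generalized linear model (GLM) depends on the link, the predictor and the unknown coefficients. Local optimal designs fix all three. For several design variables, explicit local designs are known when one variable, which we call the dose, has an unrestricted range (Sitter and Torsney, 1995; Yang, Zhang and Huang, 2011). Compromise designs average a criterion over candidate models (Woods et al., 2006), and EW designs average the GLM weights (Yang, Mandal and Majumdar, 2016).

Maximin designs optimize the worst case (Sitter, 1992; King and Wong, 2000). They are characterized by least favorable priors (Dette, Haines and Imhof, 2007), and their supports can grow without bound as the uncertainty increases (Braess and Dette, 2007). Existing algorithms either search globally for the worst coefficients (Duarte, Sagnol and Wong, 2018) or discretize the coefficient set.

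Li, Kang and Deng (2020) formulated the maximin $\Phi_p$-efficiency problem under all three kinds of uncertainty. Their Mm-$\Phi_p$ design optimizes a smoothed criterion over a finite surrogate set of models. This leaves three questions about the original problem. How large is the best worst-case efficiency? What does a good design look like? Can one be found without work exponential in the number of coefficients?

In this work, we answer these questions up to constant factors for binary models with a dose variable. The key idea is to give the dose a heavy-tailed distribution at each covariate setting. The loss at any coefficient vector is then controlled by a quadratic form, so the worst case can be described by one covariance matrix. Conversely, we turn that matrix into a prior under which no design does much better.

The contributions are as follows. First, for ellipsoids and boxes and $p<2$, we obtain an efficiency formula and a polynomial-time algorithm. The formula fails for $p\ge2$. Second, for D-optimality we cover all compact convex coefficient sets. Under conditions on the intercept and slopes, we also cover first-order models on symmetric convex regions with no dose variable. Third, we handle any finite list of predictors with a dose variable, at a cost logarithmic in the dose range. Finally, we show that some structural assumption is needed for efficient computation unless P = NP, and that exponentially large random surrogate sets can fail. To our knowledge, no earlier polynomial-time method has an approximation factor independent of both the dimension and the size of the coefficient set.

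Section 2 presents the criterion and its properties, and Section 3 treats computation. Section 4 gives examples and Section 5 a discussion. Lemmas and proofs are in the Appendix.

## 2. The Maximin Criterion and Its Properties

Let $\mathcal X$ be a set of $N$ covariate settings, and let $g:\mathcal X\to\mathbb R^d$ be basis functions whose values span $\mathbb R^d$. They may include interactions, polynomials and qualitative factors. With dose $t\in\mathbb R$, the predictor is
$$\eta=bt+\beta^\top g(x)=b\{t-\theta^\top g(x)\},\qquad b>0.$$
We call $\theta^\top g(x)$ the *effective dose*. For a symmetric link it is the median effective dose.

A model is $M=(h,b,\theta)$, where the link $h$ has GLM weight $w(\eta)$. A design $\xi$ is a probability measure on $\mathcal X\times\mathbb R$. Its information matrix for $(\theta,\log b)$ is
$$I(\xi,M)=\int\omega(s)\begin{pmatrix}-g(x)\\ s\end{pmatrix}\begin{pmatrix}-g(x)\\ s\end{pmatrix}^{\!\top}d\xi,\qquad s=t-\theta^\top g(x),\quad\omega(s)=b^2w(bs).$$

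### 2.1 The Criterion

Fix a $q\times(d+1)$ matrix $B$ of rank $q$, and put
$$\Phi_p(I)=\{q^{-1}\operatorname{tr}(BI^-B^\top)^p\}^{1/p},\qquad\Phi_0(I)=\det(BI^-B^\top)^{1/q},$$
with value $\infty$ when the contrasts $B$ are not estimable. This function is convex, lower semicontinuous, decreasing in the Loewner order and homogeneous of degree $-1$ (Pukelsheim, 1993). The range $p\le1$ includes D-, A- and c-optimality, and I-optimality for the effective dose.

For a model set $\mathcal M$, define
$$e(\xi)=\inf_{M\in\mathcal M}\frac{\inf_{\xi'}\Phi_p(I(\xi',M))}{\Phi_p(I(\xi,M))},\qquad e^*=\sup_\xi e(\xi).$$
Let $\Theta$ be the set of vectors $\theta$ occurring in $\mathcal M$. Multiplying $\omega$ by a constant does not change efficiencies. We assume that, after such a rescaling, every model satisfies
$$\mathbf 1_{[-1,1]}(s)\le\omega(s)\le\kappa(1+s^2)^{-2}.\tag{W}$$
For the logistic, probit and complementary log-log links with $b\in[b_-,b_+]$, condition (W) holds when the dose unit is $1/b_+$. The constant $\kappa$ then depends only on $b_+/b_-$.

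### 2.2 Connection to a Linear Design Problem

Let $H_x=\operatorname{diag}(g(x)g(x)^\top,1)$. For a probability vector $\lambda$ on $\mathcal X$ and a positive vector $\sigma$, put
$$J(\lambda,\sigma)=\sum_x\lambda_xH_x/\sigma_x,\qquad F(\sigma)=\min_\lambda\Phi_p(J(\lambda,\sigma)).$$
This is an ordinary optimal design problem for a linear model with error variances $\sigma_x$.

Suppose that $\Theta=\{\theta_0+Az\}$, where $z$ ranges over the unit ball of $\mathbb R^k$ or over $[-1,1]^k$. The first case is an ellipsoid. The second is a zonotope, and includes boxes. Put, respectively,
$$\mathcal S=\{S\succeq0:\operatorname{tr}S\le1\}\quad\text{or}\quad\mathcal S=\{S\succeq0:S_{jj}\le1\text{ for all }j\}.$$
The latter is the usual semidefinite relaxation of the cube (Nesterov, 1998). With $a_x=A^\top g(x)$, define
$$\sigma_x(S)=(1+a_x^\top Sa_x)^{1/2},\qquad V=\min_{S\in\mathcal S}\frac{F(\mathbf 1)}{F(\sigma(S))}.$$
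Call $(\lambda,S)$ an *equilibrium* if $\lambda$ attains $F(\sigma(S))$ and
$$\sum_x\lambda_x\,\sigma_x(S')^2/\sigma_x(S)^2\le1\quad\text{for all }S'\in\mathcal S.\tag{2.1}$$

Throughout, $r=\max(1,p)$. For $p<2$, let $Z=\int(1+u^2)^{-1/r}du$. The design $\xi[\lambda,\sigma]$ draws $x$ from $\lambda$ and then draws $t-\theta_0^\top g(x)$ from the density
$$\varphi_x(u)=(Z\sigma_x)^{-1}(1+u^2/\sigma_x^2)^{-1/r}.$$
For $p\le1$ this is a Cauchy density.

**Theorem 1 (Approximate Equivalence Theorem).** *Assume (W), let $0\le p<2$, and let $\Theta$ be an ellipsoid or zonotope. An equilibrium exists. For every equilibrium, $S$ attains $V$ and*
$$\frac{V}{6\kappa Z}\le e(\xi[\lambda,\sigma(S)])\le e^*\le\kappa(1+\pi K)V,$$
*where $K=2^{-1/2}$ for ellipsoids and $K=384$ for zonotopes.*

The constants do not depend on $d,N,g,B$ or $A$. Neither $V$ nor the design involves the link, so knowing the link improves $e^*$ by at most a constant factor. In the most common case the constants are much smaller.

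**Corollary 1 (Logistic Link).** *Let $\mathcal M$ consist of the logistic models with $\theta$ in an ellipsoid and $b$ in a subset of $(0,b_+]$ containing $b_+$. Choose the dose unit so that $b_+=\pi/\sqrt3$. If $p\le1$ and the last column of $B$ is zero, every equilibrium satisfies*
$$0.35\,V\le e(\xi[\lambda,\sigma(S)])\le e^*\le1.855\,V.$$
*In particular, this design has worst-case efficiency at least $e^*/5.3$.*

Theorem 1 also holds on any closed dose interval containing all the values $\theta^\top g(x)\pm1$, after moving outside doses to the endpoints. Rounding doses to multiples of $1/2$ then gives a finitely supported design and divides the lower bound by at most 4.

A box for the original coefficients is covered as well. Suppose that $b\in[b_-,b_+]$ and $\beta\in\beta_c+\Delta$, with $\Delta$ a centered box. Then $\Theta$ lies between the zonotope $-[1/b_+,1/b_-]\beta_c+\Delta/b_+$ and its concentric dilate by $b_+/b_-$. Apply the upper bound to the first set and the lower bound to the second. Their values of $V$ differ by a factor of at most $b_+/b_-$.

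### 2.3 General Convex Sets and Bounded Regions

Let $\Theta$ now be any compact convex set, and fix any $\theta_0\in\Theta$. For a probability measure $\nu$ on $\Theta$, put
$$\sigma_x(\nu)=\Big\{\int\big(1+|(\theta-\theta_0)^\top g(x)|\big)^{1/4}d\nu\Big\}^4,\qquad V_D=\min_\nu\frac{F(\mathbf 1)}{F(\sigma(\nu))}.\tag{2.2}$$

**Theorem 2 (Convex Coefficient Sets).** *Assume (W), and consider D-optimality for all parameters. There are $\lambda$ and $\nu$ such that*
$$cV_D\le e(\xi[\lambda,\sigma(\nu)])\le e^*\le CV_D,$$
*where $c,C>0$ depend only on $\kappa$.*

The same formula can hold without a dose variable. Consider $\eta=\beta_0+\theta^\top x$ on a convex body $\Omega=-\Omega\subset\mathbb R^d$, such as the cube. Put $\omega(s)=w(\beta_0+s)$. For the standard links, (W) holds whenever the intercept is bounded. Define $V_D$ by (2.2) with $g(x)=x$, $\theta_0=0$, $H_x=xx^\top$ and $\Phi_0(J)=\det(J)^{-1/d}$, letting $\lambda$ range over all designs on $\Omega$.

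**Theorem 3 (Bounded Regions).** *In this first-order model, assume (W), and let $\Theta$ be compact and convex with $0\in\Theta$. Suppose that $|\theta^\top x|\le R$ on $\Theta\times\Omega$, where $R\ge2$ and $(\log R)^3\le d$. Then the maximin D-efficiency for $(\beta_0,\theta)$ satisfies $cV_D\le e^*\le CV_D$, where $c,C>0$ depend only on $\kappa$.*

### 2.4 Uncertain Predictors

Return to the dose model, and let $\mathcal M$ be a finite union of sets $\mathcal M_j$. Each has its own basis $g_j$, contrast matrix $B_j$, and ellipsoid or zonotope centered at $\theta_{0j}$. For a design $\zeta$, put
$$n_{jx}(\zeta,S)=\int\frac{\zeta(x,dt)}{\{\sigma_{jx}(S)^2+(t-\theta_{0j}^\top g_j(x))^2\}^{1/2}},\qquad\Psi_j(\zeta,S)=\frac{\Phi_p\big(\sum_xn_{jx}H_{jx}\big)}{F_j(\mathbf 1)},$$
and let $\Psi(\zeta)=\max_j\max_{S\in\mathcal S_j}\Psi_j(\zeta,S)$.

**Theorem 4 (Several Predictors).** *Assume (W) and $p\le2$. Suppose that all effective doses lie in $[-R,R]$, where $R\ge2$ is an integer. Each $\Psi_j^r$ is convex in $\zeta$ and, where finite, concave in $S$.*

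*Let $\zeta$ minimize $\Psi$ among designs on $\mathcal X\times\{-R,\dots,R\}$. Obtain $\tilde\zeta$ by replacing each dose $t$ with a dose $u\in[-R-1,R+1]$ of density proportional to $\{1+(u-t)^2\}^{-1/2}$. Then $e(\tilde\zeta)\ge c\,e^*/\log R$, where $c>0$ depends only on $\kappa$.*

Thus all three kinds of uncertainty reduce to a finite-dimensional convex problem, with a loss independent of the number of predictors.

## 3. Efficient Algorithm for Constructing the Design

We work in the setting of Theorem 1. The algorithm alternates between a linear design problem and a gradient step in $S$. It applies online gradient ascent (Zinkevich, 2003) to robust optimization, in the manner of Ben-Tal et al. (2015).

It also uses one multiplicative weight update, of the type introduced by Silvey, Titterington and Torsney (1978). Given $J=J(\lambda,\sigma)$ with $\Phi_p(J)<\infty$, put $\Sigma=BJ^+B^\top$ and
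$$\mu_x=\frac{\lambda_x\operatorname{tr}(\Sigma^{p-1}BJ^+H_xJ^+B^\top)}{\sigma_x\operatorname{tr}\Sigma^p},\qquad\lambda'_x\propto(\mu_x\lambda_x^r)^{1/(r+1)}.\tag{3.1}$$

**Algorithm 1.** Fix $0<\epsilon<1/3$, and set $T=\lceil k^2/\epsilon^4\rceil$ and $S_1=0$. For an ellipsoid, set $S^\circ=I_k/k$ and $\alpha=\epsilon/(k\sqrt T)$. For a zonotope, set $S^\circ=I_k$ and $\alpha=\epsilon k/\sqrt T$. For $n=1,\dots,T$:

1. Put $\sigma_n=\sigma((1-\epsilon)S_n+\epsilon S^\circ)$.
2. Find $\lambda$ with $\Phi_p(J(\lambda,\sigma_n))\le(1+\epsilon)F(\sigma_n)$, and let $\lambda_n$ be its update (3.1).
3. Put $Q_n=\sum_x\lambda_{nx}a_xa_x^\top/\sigma_{nx}^2$, and let $S_{n+1}$ be the Frobenius projection of $S_n+\alpha Q_n$ onto $\mathcal S$.

Return $\hat\xi=T^{-1}\sum_n\xi[\lambda_n,\sigma_n]$.

### 3.1 Guarantee for the Algorithm

**Theorem 5.** *Under the assumptions of Theorem 1, $e(\hat\xi)\ge(1-3\epsilon)V/(6\kappa Z)$. Under those of Corollary 1, $e(\hat\xi)\ge(1-3\epsilon)e^*/5.3$.*

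Each round needs polynomially many matrix operations. In Step 2 we may impose $\lambda_x\ge\epsilon/(4N)$. The objective and its derivatives are then bounded by $F(\sigma_n)$ times a polynomial in $N/\epsilon$, so projected gradient descent suffices. Step 3 is an eigendecomposition or a semidefinite program, needed only to inverse-polynomial accuracy. No coefficient vector is sampled, and no local GLM design is computed.

### 3.2 Hardness without a Dose Variable

On any pool of $N$ points, the uniform design has efficiency at least $1/N$ under every model. In general, no efficient algorithm has a substantially better approximation factor.

**Theorem 6.** *Consider logistic regression with a pool of $N$ rational regression vectors, a rational box of coefficients, and the variance of one coefficient as the criterion. Fix $0<\epsilon<1$. Unless P = NP, no polynomial-time algorithm always returns a design with $e(\xi)\ge N^{-1+\epsilon}e^*$.*

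For a single coefficient, all $\Phi_p$ coincide. Unlike classical hardness results for exact designs (Welch, 1982), Theorem 6 concerns approximate designs, for which $e(\xi)$ is concave.

## 4. Examples

### 4.1 Factorial Covariates

*Example 1.* Let $\mathcal X$ be a two-level factorial coded by $\pm1$, and let $g$ consist of any $d$ distinct factorial effects. Let $\Theta$ be a box with half-widths $\delta_j$, let $B$ be the identity, and assume (W) and $p<2$.

For $S=I_d$, we have $\sigma_x^2=1+\sum_j\delta_j^2$ for all $x$. Any $\lambda$ under which the effects are orthogonal is then optimal, by Hadamard's inequality. Also $\sum_x\lambda_x\sigma_x(S')^2=1+\sum_j\delta_j^2S'_{jj}$, so (2.1) holds. Hence
$$e^*\asymp\Big(1+\sum_j\delta_j^2\Big)^{-1/2}.$$
Spreading the dose uniformly over the plausible range gives only $O((1+\sum_j\delta_j)^{-1})$, by (A.3) below. For equal half-widths of at least one, heavy tails gain a factor of order $\sqrt d$.

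### 4.2 Sampled Coefficients

*Example 2.* Take $d$ groups with indicator basis functions, the logistic link and $b=\pi/\sqrt3$. Let $\Theta$ be the centered ball of radius $\sqrt d$, and use A-optimality for $\theta$. Uniform $\lambda$ and $S=I_d/d$ form an equilibrium with $V=2^{-1/2}$. By Corollary 1, the Cauchy design has worst-case efficiency above $0.24$ for every $d$.

Now draw at most $e^{d/10}$ surrogate coefficient vectors, each uniform on $\Theta$. A given coordinate exceeds $t_1=\sqrt d/2$ with probability at most $(3/4)^{d/2}$. Thus, with probability tending to one, no sampled coordinate does.

On that event, consider a dose $t_1+D$ with $D\ge5$. Its regression vector combines those at $t_1$ and $t_1+1$ with coefficients $1-D$ and $D$. Moreover, $e^{-\eta}/4\le w(\eta)\le e^{-\eta}$ for $\eta\ge0$. In every sampled model, its information is therefore at most $16D^2e^{-b(D-1)}<1/2$ times that of an equal split between $t_1$ and $t_1+1$.

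Consequently, the Mm-$\Phi_p$ and compromise designs for the sample use no dose above $t_1+5$. At $\theta=(\sqrt d,0,\dots,0)^\top$, their efficiency is $O(d^2e^{-0.9\sqrt d})$, which tends to zero.

### 4.3 The Restriction on $p$

*Example 3.* In the same model, use $\Phi_p$ for $\theta$ with $p\ge2$, and normalize $\omega$ by $\omega(0)=1$. The local optimum is $F(\mathbf 1)=d$. Taking $\lambda\propto\sigma$ gives $F(\sigma(S))\le\sum_x\sigma_x\le\sqrt2d$, so $V\ge2^{-1/2}$.

For any design, put $W_x(u)=\int\omega(t-u)\xi(x,dt)$. Then $\sum_x\int W_x=\tau:=\int\omega$, and the variance for $\theta_x$ is at least $1/W_x(\theta_x)$. Let $n=\lfloor\log_4d\rfloor$. Some interval $[2^{i-1},2^i]$ with $1\le i\le n$ carries at most $\tau/n$ of the total integral. At least $d/2$ groups therefore have a point $u_x$ in this interval with $W_x(u_x)\le4\tau/(2^ind)$.

Set $\theta_x=u_x$ in $\lfloor d/4^i\rfloor$ of these groups and $\theta_x=0$ elsewhere. Then $\theta\in\Theta$ and $\Phi_p\ge\Phi_2\ge nd/(\sqrt{32}\,\tau)$. Hence $e^*=O(1/\log d)$, and the relation $e^*\asymp V$ fails for every $p\ge2$.

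## 5. Discussion

With a dose variable, an ellipsoid or box of coefficients and $p<2$, a near-maximin design has a simple form. The covariates follow an optimal linear design whose error variance at $x$ is the least favorable spread $\sigma_x$ of the effective dose. The dose follows a heavy-tailed distribution on that same scale.

These results are approximations, and the constants outside Corollary 1 are large and have not been optimized. We claim no polynomial-time algorithm for the general convex sets of Theorems 2 and 3. It remains open whether the logarithm in Theorem 4 can be avoided, and which approximation factors are attainable in polynomial time for E-optimality.

## Appendix

Products and powers of vectors are taken coordinatewise. Lemmas 1 and 2 hold for any positive semidefinite matrices $H_x$ with nonsingular sum.

**Lemma 1.** *Let $\Phi_p(J(\lambda,\sigma))<\infty$, and let $\lambda'$ be given by (3.1). For every positive vector $\rho$,*
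$$\Phi_p(J(\lambda',\sigma\rho))\le\Phi_p(J(\lambda,\sigma))\Big(\sum_x\lambda'_x\rho_x^r\Big)^{1/r}.$$
*If $\lambda$ is optimal for $\sigma$, then $\lambda'=\lambda$. If also $p=0$ and $B$ is the identity, then*
$$\Phi_0(J(\lambda,\sigma\rho))\le F(\sigma)\prod_x\rho_x^{\lambda_x}.\tag{A.1}$$

*Proof.* Write $H_x=L_xL_x^\top$ and $C_x=(\lambda_x/\sigma_x)^{1/2}BJ^+L_x$. Then $\Sigma=\sum_xC_xC_x^\top\succ0$ and $\mu_x=\operatorname{tr}(C_x^\top\Sigma^{p-1}C_x)/\operatorname{tr}\Sigma^p$. So $\mu$ is a probability vector, which vanishes exactly where $C_x=0$.

Delete those points, and multiply the remaining variances by positive numbers $v_x$. The original least squares estimator stays unbiased, and its covariance becomes $\Sigma_v=\sum_xv_xC_xC_x^\top$. By the Gauss–Markov theorem, the new information matrix $J_v$ satisfies $BJ_v^-B^\top\preceq\Sigma_v$. We claim that
$$\Phi_p(J_v)^r\le\Phi_p(J)^r\sum_x\mu_xv_x^r.\tag{A.2}$$

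For $p\le1$, this is the tangent inequality at $\Sigma$ for the concave homogeneous function $(q^{-1}\operatorname{tr}\Sigma^p)^{1/p}$, or $\det\Sigma^{1/q}$ when $p=0$. For $p\ge1$, use the Lieb–Thirring inequality $\operatorname{tr}(D^{1/2}PD^{1/2})^p\le\operatorname{tr}(P^pD^p)$, valid for $P,D\succeq0$ (Araki, 1990). Take $P=C^\top C$, where $C$ has column blocks $C_x$, and let $D$ be diagonal with value $v_x$ on block $x$. The left side is $\operatorname{tr}\Sigma_v^p$, and $P^p=C^\top\Sigma^{p-1}C$. This proves (A.2).

Hölder's inequality gives $z:=\sum_x(\mu_x\lambda_x^r)^{1/(r+1)}\le1$. With $v_x=\lambda_x\rho_x/\lambda'_x$, we have $\mu_xv_x^r=z^{r+1}\lambda'_x\rho_x^r$, which proves the first assertion. If $\lambda$ is optimal, taking $\rho=\mathbf 1$ forces $z=1$. Equality in Hölder's inequality then gives $\mu=\lambda=\lambda'$.

Finally, $\log\det J(\lambda,\sigma\rho)$ is convex in $\log\rho$ by the Cauchy–Binet formula. Its gradient at $\rho=\mathbf 1$ is $-q\mu=-q\lambda$, which gives (A.1). ∎

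**Lemma 2.** *Let $Y\subset[1,\infty)^N$ be nonempty, compact and convex, and let $a>0$. There are $y\in Y$ and $\lambda$, optimal for $\sigma=y^a$, such that $\sum_x\lambda_xy'_x/y_x\le1$ for all $y'\in Y$.*

*Proof.* Map $(\lambda,y)$ to the product of two sets: the optimal designs for $y^a$, and the maximizers of $\sum_x\lambda_x\log y'_x$ over $Y$. Both are nonempty, compact and convex. The graph is closed, because $\Phi_p$ is lower semicontinuous and small relative changes of $\sigma$ cause uniformly small relative changes of $\Phi_p$. Kakutani's theorem gives a fixed point. The stated inequality is the first-order condition for $y$. ∎

The next lemma uses ideas from Maurey's (1974) factorization theory and from the truncation proof of Grothendieck's inequality.

**Lemma 3.** *In each case below there is a random $\theta\in\Theta$ such that, for every vector $v$ with $s(v)>0$, the variable $(\theta-\theta_0)^\top v$ has density at most $K/s(v)$.*

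*(a) $\Theta$ is an ellipsoid, $S\in\mathcal S$, $s(v)^2=v^\top ASA^\top v$ and $K=2^{-1/2}$.*

*(b) $\Theta$ is a zonotope, $S\in\mathcal S$, $s(v)$ is as in (a) and $K=384$.*

*(c) $\Theta$ is compact and convex, $\nu$ is a probability measure on it, $s(v)=\{\int|(\theta-\theta_0)^\top v|^{1/4}d\nu\}^4$ and $K=32$.*

*In (a) and (b), all these variables are symmetric and unimodal.*

*Proof.* (a) Write the spectral decomposition as $S=\sum_jc_ju_ju_j^\top$. Let $z=\sum_jc_j^{1/2}U_ju_j$, with $U_j$ independent and uniform on $[-1,1]$. Then $\|z\|\le1$. Ball's (1986) theorem states that $\sum_j\alpha_jU_j$ has density at most $2^{-1/2}$ when $\sum_j\alpha_j^2=1$. So $\theta=\theta_0+Az$ has the required property.

For (b) and (c) we use the following construction. Let $\gamma_1,\gamma_2,\dots$ be independent and identically distributed in $\Theta-\theta_0$. Let $U_n$ be independent uniform variables, on $[-1,1]$ in (b) and on $[0,1]$ in (c). By convexity,
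$$\theta=\theta_0+\sum_{n\ge1}\frac{U_n\gamma_n}{n(n+1)}\in\Theta.$$
Suppose that $P(|\gamma_1^\top v|\ge u)\ge\delta>0$, and let $n$ be the first index with $|\gamma_n^\top v|\ge u$. Given all the $\gamma_i$, the density of $\theta^\top v$ is at most $n(n+1)/u$. Since $n$ is geometric, the unconditional density is at most $2/(\delta^2u)$. In case (b) it is at most half of this.

(c) Let $\theta_0+\gamma_1$ have law $\nu$, and put $W=\sup_uuP(|\gamma_1^\top v|\ge u)^2$. Then
$$s(v)^{1/4}\le\int_0^\infty\min(1,W^{1/2}y^{-2})\,dy=2W^{1/4}.$$
The density is therefore at most $2/W\le32/s(v)$.

(b) Set $S_0=S$. Recursively, take independent $G_n\sim N(0,S_n)$, let $\bar G_n$ be $G_n$ clipped coordinatewise to $[-3,3]$, and put $S_{n+1}=640\operatorname{Cov}(G_n-\bar G_n)$. A standard normal variable $G$ satisfies $E(|G|-3)_+^2<1/640$, so every $S_n$ belongs to $\mathcal S$. Define
$$z=\sum_{n\ge0}2^{-n-1}\bar G_n/3\in[-1,1]^k.$$

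Fix $a=A^\top v$, and put $s_n^2=a^\top S_na$. This sequence is bounded and $s_0>0$, so there is a first $n$ with $s_{n+1}<2s_n$. For this $n$ we have $s_n\ge2^ns_0$. Chebyshev's inequality gives $P(|a^\top(G_n-\bar G_n)|\ge s_n/4)\le0.1$, while $P(|a^\top G_n|\ge s_n/2)>0.6$. Hence $P(|a^\top\bar G_n|\ge s_n/4)\ge1/2$.

The sum of the other terms of $a^\top z$ is symmetric and independent of $\bar G_n$. It follows that $P(|a^\top z|\ge s_0/24)\ge1/4$. Taking $\gamma_1=Az$ in the construction gives the bound $384/s_0$.

Symmetric unimodality is preserved by convolutions, mixtures and weak limits, which proves the last assertion. ∎

**Lemma 4.** *Assume (W) in the dose model.*

*(i) Every model satisfies $F(\mathbf 1)/\kappa\le\inf_\xi\Phi_p(I(\xi,M))\le F(\mathbf 1)$.*

*(ii) Suppose that, at each $x$, the measure $\xi(x,dt)$ has density at least $f_x$ on $|t-\theta^\top g(x)|\le1$. Then $I(\xi,M)\succeq\frac23\sum_xf_xH_x$.*

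*(iii) In each case of Lemma 3, $e^*\le\kappa(1+\pi K)F(\mathbf 1)/F(\mathbf 1+s)$, where $s_x=s(g(x))$.*

*Proof.* The Cauchy–Schwarz inequality and (W) give
$$I(\xi,M)\preceq\kappa\int\frac{H_x}{1+(t-\theta^\top g(x))^2}\,d\xi.\tag{A.3}$$
This proves the first inequality in (i). For the second, use the doses $\theta^\top g(x)\pm1$ with equal weights. Part (ii) follows by integrating over $[-1,1]$.

Under the prior of Lemma 3, for all $x$ and $t$,
$$E\frac1{1+(t-\theta^\top g(x))^2}\le\min\Big(1,\frac{\pi K}{s_x}\Big)\le\frac{1+\pi K}{1+s_x}.\tag{A.4}$$
Apply Jensen's inequality to $\Phi_p$ of the right side of (A.3). It gives $\sup_M\Phi_p(I(\xi,M))\ge F(\mathbf 1+s)/\{\kappa(1+\pi K)\}$ for every $\xi$. With (i), this proves (iii). ∎

If doses are rounded to multiples of $1/2$, three consecutive rounding cells lie in the window of (ii). Summing over them gives (ii) with $1/6$ in place of $2/3$. Since (i) and (ii) use no dose outside this window, the remarks on bounded and rounded doses in Section 2.2 follow.

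**Proof of Theorem 1.** Lemma 2, with $Y=\{\sigma(S)^2:S\in\mathcal S\}$ and $a=1/2$, gives an equilibrium. Take any equilibrium and write $\sigma=\sigma(S)$. Since $r<2$, Lemma 1 and (2.1) give $F(\sigma(S'))\le F(\sigma)$ for all $S'$. Thus $S$ attains $V$. The upper bound follows from Lemma 4(iii), because $\sigma\le\mathbf 1+s$.

For $\theta=\theta_0+Az$, put
$$u_x=(\theta-\theta_0)^\top g(x),\qquad\rho_x=\{1+(1+u_x^2)/\sigma_x^2\}^{1/r}.$$
Within distance one of $u_x$, the density $\varphi_x$ is at least $1/(2Z\sigma_x\rho_x)$. Lemma 4(ii) gives
$$I(\xi[\lambda,\sigma],M)\succeq J(\lambda,\sigma\rho)/(3Z).\tag{A.5}$$
Because $zz^\top\in\mathcal S$, condition (2.1) gives $\sum_x\lambda_x\rho_x^r\le2$. By Lemma 1, the criterion value is at most $6ZF(\sigma)$. Lemma 4(i) completes the proof. ∎

**Proof of Corollary 1.** Normalize $\omega(s)=4w(bs)$, and let $\omega_+$ correspond to $b_+$. Then $\omega_+\le\omega\le1$. With $\tau=4\sqrt3/\pi$, the function $\omega_+/\tau$ is a density with mean zero and variance one.

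The information for $\theta$ is at most $\int\omega gg^\top d\xi$. So the local optimum is $F(\mathbf 1)$, attained at the effective doses. Under the prior of Lemma 3(a),
$$E\,\omega_+(t-\theta^\top g(x))\le\min\Big(1,\frac{\tau}{\sqrt2s_x}\Big)\le\frac{(1+\tau^2/2)^{1/2}}{\sigma_x}.$$
Jensen's inequality gives $e^*\le(1+\tau^2/2)^{1/2}V\le1.855V$.

For the lower bound, the Cauchy–Schwarz inequality gives, for all $v\in\mathbb R^d$ and $c\in\mathbb R$,
$$\tau^2(v^\top g(x))^2\le\int\omega_+(s)(cs-v^\top g(x))^2\varphi_x(u_x+s)\,ds\cdot\int\frac{\omega_+(s)}{\varphi_x(u_x+s)}\,ds.$$
The last integral equals $\tau\pi\sigma_x\rho_x$. Therefore
$$\Phi_p(I(\xi[\lambda,\sigma],M))\le(\pi/\tau)\,\Phi_p(J(\lambda,\sigma\rho)).\tag{A.6}$$
Lemma 1 and (2.1) now give efficiency at least $\tau V/(2\pi)\ge0.35V$. ∎

**Proof of Theorem 2.** Apply Lemma 2 with $Y=\{\sigma(\nu)^{1/4}\}$ and $a=4$. Testing its inequality against point masses gives
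$$\sum_x\lambda_xv_x^{1/4}\le1,\qquad v_x=(1+|u_x|)/\sigma_x,\tag{A.7}$$
for every $\theta\in\Theta$. In (A.5) we have $\rho_x\le1+v_x^2\le(1+v_x^{1/4})^8$, so $\prod_x\rho_x^{\lambda_x}\le2^8$. The lower bound follows from (A.1) and Lemma 4(i).

For every $\nu$, the quantities in Lemma 3(c) satisfy $\sigma_x(\nu)\le(1+s_x^{1/4})^4\le8(1+s_x)$. Lemma 4(iii) gives the upper bound. ∎

**Proof of Theorem 3.** Here $c$ and $C$ depend only on $\kappa$ and may change from line to line. We use the following consequence of the Courant–Fischer theorem. Suppose that $P\succeq\delta J$, and that $v^\top Pv\ge c\,v^\top Jv$ on a subspace of codimension at most $L$, where $c,\delta\le1$. Then
$$\det P\ge c^d\delta^L\det J.\tag{A.8}$$

*Local optimum.* Fischer's inequality gives
$$\det I(\xi,M)\le\kappa^{d+1}\det\int\frac{xx^\top}{1+(\theta^\top x)^2}\,d\xi\le\kappa^{d+1}F(\mathbf 1)^{-d}.\tag{A.9}$$
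For $\theta\ne0$, let $z$ maximize $\theta^\top z$ over $\Omega$. Draw $x$ from a design attaining $F(\mathbf 1)$, and use the four points
$$\pm x/R,\qquad\pm\tfrac12\{x-z\,\theta^\top x/\theta^\top z\}$$
with equal probabilities. They lie in $\Omega$ and in the slab $\{y:|\theta^\top y|\le1\}$. Applying (A.8) on $z^\perp$ shows that the optimal determinant is at least $8^{-d}R^{-2}F(\mathbf 1)^{-d}$. This bound is immediate for $\theta=0$.

*Upper bound.* Average the integral in (A.9) over the prior of Lemma 3(c). Using (A.4) and concavity of $\det^{1/d}$ gives $(e^*)^{d+1}\le C^dR^2V_D^d$. Since $(1+R)^{-1}\le V_D\le1$ and $(\log R)^3\le d$, we obtain $e^*\le CV_D$.

*Lower bound.* By uniform continuity, there is a finite $\mathcal X\subset\Omega$ such that restricting designs to $\mathcal X$ increases every $F(\sigma(\nu))$ by a factor of at most 2. On $\mathcal X$, take $(\lambda,\sigma)$ as in the proof of Theorem 2.

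Group the points by the integer $i$ with $2^i\le\sigma_x<2^{i+1}$. Draw $x$ from $\lambda$, and draw $x'$ from $\lambda$ conditioned on the group of $x$. With probability $1/2$, use $x/R$ with a random sign. Otherwise use $y=(Ux+U'x')/2$, where $U,U'$ are independent and uniform on $[-1,1]$.

Fix $\theta$ and replace $\omega$ by $\mathbf 1_{[-1,1]}$. The design is symmetric, so the resulting information matrix is block diagonal, with intercept entry at least $1/2$. Call its slope block $P$.

Divide each group into classes by the integer $j$ with $2^j\le1+|u_x|<2^{j+1}$. Let $m_{ij}$ be the conditional mass of class $j$ in group $i$. There are $L=O(\log^2R)$ classes in all.

Consider $x,x'$ in one class with $j\ge1$, and put $\phi_x=v^\top x/u_x$. Here $|u_{x'}|\ge1$ and $|u_x/u_{x'}|\le3$. Given $U$ with $|U|\le1/8$, the event $|Uu_x+U'u_{x'}|\le1/2$ has probability $1/(2|u_{x'}|)$. On this event $|\theta^\top y|\le1$, and the conditional mean of $v^\top y$ is $Uu_x(\phi_x-\phi_{x'})/2$. The pair thus contributes at least $c2^j(\phi_x-\phi_{x'})^2$ times its probability to $v^\top Pv$.

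Impose on $v$ the linear constraint $\sum\lambda_x\phi_x=0$ within each such class. Summing over its pairs, the class contributes at least $c\,m_{ij}2^{-j}\sum\lambda_x(v^\top x)^2$. The same bound holds for $j=0$ without a constraint, since then $|\theta^\top y|\le1$ always.

Put $\rho_x=2^j/(m_{ij}\sigma_x)$ on the support of $\lambda$. We have shown that $v^\top Pv\ge c\,v^\top J(\lambda,\sigma\rho)v$ on a subspace of codimension at most $L$. The points $\pm x/R$ also give $P\succeq J(\lambda,\sigma\rho)/(2R^2)$. Taking expectations under $\lambda$,
$$E\log\rho_x\le E\log\frac{2^{-|j-i|}}{m_{ij}}+(2\log2)\,E(j-i)_+\le C.$$
Indeed, the first term is at most $\log3$ by Jensen's inequality. The second is bounded because (A.7) gives $E2^{(j-i)/4}\le2^{1/4}$.

Now (A.1), (A.8) and (A.9) give $(e^*)^{d+1}\ge c^d(2R^2)^{-L}V_D^d$. Since $L\log R=O(d)$, it follows that $e^*\ge cV_D$. ∎

**Proof of Theorem 4.** Convexity in $\zeta$ holds because $n_{jx}$ is linear in $\zeta$. View $\Phi_p^r$ as a function of the variables $n_{jx}^{-r}$ on the support of $\zeta$. By (A.2), it has at every point a touching linear majorant with nonnegative coefficients, so it is concave and nondecreasing. Each $n_{jx}^{-2}$ is a constant times a power mean, of exponent $-1/2$, of positive affine functions of $S$. It is therefore concave, and so is $n_{jx}^{-r}$ because $r\le2$. This proves concavity in $S$.

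Fix $j$ and $S$, and put $c_x=\theta_{0j}^\top g_j(x)$. By Lemma 3, the expectation in (A.4) is a symmetric unimodal function of $t-c_x$ with integral $\pi$. It is thus at most $\pi/(2|t-c_x|)$. Together with (A.4), this bounds it by $C\{\sigma_{jx}(S)^2+(t-c_x)^2\}^{-1/2}$. The proof of Lemma 4(iii) then gives $e(\xi)\le C\kappa/\Psi(\xi)$ for every design $\xi$.

Moving each dose to the nearest integer in $[-R,R]$ increases $\Psi$ by a factor of at most $3/2$. Hence $e^*\le3C\kappa/\{2\Psi(\zeta)\}$.

Conversely, take $\theta=\theta_{0j}+A_jz$ and $S=zz^\top$. If $|u-\theta^\top g_j(x)|\le1$, then
$$1+(u-t)^2\le4\{\sigma_{jx}(S)^2+(t-c_x)^2\}.$$
The smoothing density has normalizing constant at most $\Lambda=2\operatorname{arcsinh}(R+1)$. So $\tilde\zeta$ has density at least $n_{jx}(\zeta,S)/(2\Lambda)$ on this window. Parts (i) and (ii) of Lemma 4 give $e(\tilde\zeta)\ge1/\{3\kappa\Lambda\Psi(\zeta)\}$. ∎

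**Proof of Theorem 5.** Put $c_n=\sum_x\lambda_{nx}/\sigma_{nx}^2$. By construction,
$$c_n+(1-\epsilon)\operatorname{tr}Q_nS_n+\epsilon\operatorname{tr}Q_nS^\circ=1.$$
Hence $c_n+\operatorname{tr}Q_nS_n\le1/(1-\epsilon)$. Also $\|Q_n\|_F\le G$, and $\|S\|_F\le D$ on $\mathcal S$, where $(D,G)=(1,k/\epsilon)$ for ellipsoids and $(k,1/\epsilon)$ for zonotopes.

For every $S\in\mathcal S$, the projection step gives
$$\|S_{n+1}-S\|_F^2\le\|S_n-S\|_F^2-2\alpha\operatorname{tr}Q_n(S-S_n)+\alpha^2G^2.$$
Summing over $n$, with $\alpha=D/(G\sqrt T)$, yields $T^{-1}\sum_n\operatorname{tr}Q_n(S-S_n)\le DG/\sqrt T\le\epsilon$.

Take $S=zz^\top$, and define $\rho_n$ from $\sigma_n$ as in the proof of Theorem 1. Then
$$\frac1T\sum_n\sum_x\lambda_{nx}\rho_{nx}^r=1+\frac1T\sum_n(c_n+z^\top Q_nz)\le2+3\epsilon.$$
Convexity, (A.5) and Lemma 1 give
$$\Phi_p(I(\hat\xi,M))\le3Z(1+\epsilon)(2+3\epsilon)F(\mathbf 1)/V.$$
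Since $(1+\epsilon)(2+3\epsilon)\le2/(1-3\epsilon)$, Lemma 4(i) proves the first assertion. For the second, use (A.6) in place of (A.5), together with the exact local optimum $F(\mathbf 1)$ and Corollary 1. ∎

**Proof of Theorem 6.** Take $m$ formulas in conjunctive normal form. Each has between 1 and $n$ clauses and at most $n$ literal occurrences. Let $\ell=O(\log m)$ be an integer with $e^\ell\ge4m^2$.

The coefficient of interest is $\alpha$. Formula $i$ has a coefficient $\alpha_{ic}$ for each clause, a coefficient $z_{ij}$ for each variable, and a coefficient $y_i$. The box is given by $\alpha=\alpha_{ic}=0$, $y_i=1$ and $|z_{ij}|\le1$.

Identify a regression vector with its linear form. The pool contains the default point $\alpha/m$ and, for each $i$, the block of points
$$\alpha-\sum_c\alpha_{ic},\qquad\alpha_{ic}+\ell(\pm z_{ij}-y_i),\qquad z_{ij},\qquad y_i.$$
There is one point of the second type for each literal of each clause $c$, with the sign of that literal. The information for $\alpha$ is
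$$\min\Big\{\sum_x\xi_xw_x\,x(v)^2:\ \alpha(v)=1\Big\}.\tag{A.10}$$
At the default point, $w_xx(v)^2=1/(4m^2)$.

Call a block *cut* at a coefficient vector if some clause has $\pm z_{ij}\le0$ for all its literals. Give $v$ the value 1 on that clause's coordinate and 0 on the block's other coordinates. Then $w_xx(v)^2\le1/(4m^2)$ throughout the block. The block of an unsatisfiable formula is always cut, and every block is cut when its $z_{ij}$ vanish.

Suppose that formula $i$ is the only satisfiable one. Let $\xi_0$ be uniform on its block and the default point, at most $2n+3$ points in all. At any coefficient vector, take a minimizer $v$ of (A.10) for $\xi_0$, and redefine it on the other blocks as above. The maximum of $w_xx(v)^2$ over the pool is then attained on the support of $\xi_0$. This maximum bounds the information of every design, so $e^*\ge1/(2n+3)$.

Next let $z_{ij}=\pm1$ encode a satisfying assignment of formula $i$, and set all other variable coefficients to zero. Choose one true literal in each clause. This expresses $\alpha$ as a combination of points of block $i$ having $|\eta|\le1$, with coefficients of total absolute value at most $4\ell n$. Weight these points in proportion to the absolute coefficients. Since $w(1)>1/6$, this design has information at least $1/(96\ell^2n^2)$.

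At the same coefficient vector, take $v=0$ on block $i$ and choose it as above on the other blocks. Then (A.10) shows that every design satisfies
$$e(\xi)\le24\ell^2n^2\{\xi(\text{block }i)+m^{-2}\}.$$

Choose $m=n^{\lceil5/\epsilon\rceil}$ with $n$ large. Since $N\le m(2n+3)$, any design with $e(\xi)\ge N^{-1+\epsilon}e^*$ gives block $i$ mass greater than $1/m$. Therefore, for any list of $m$ formulas, deleting the formula whose block has least mass preserves whether the list contains a satisfiable one.

We finish with a pruning argument like that for P-selective sets (Selman, 1979). Start from one formula. Repeatedly substitute both values for the next variable in every listed formula, and use the assumed algorithm to prune the list to fewer than $m$ members. Discard formulas with an empty clause, and accept if a formula has no clauses left. After at most $n$ rounds this decides satisfiability in polynomial time, so P = NP. ∎
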